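# Exact Bayesian Leakage of Differential Privacy on Markov Chains, with a Sharper Gaussian Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** On correlated data, an ε-differentially private (DP) mechanism can reveal much more about a record than ε suggests. Bayesian differential privacy (BDP) measures this leakage. Lange, Guerra-Balboa, Parra-Arnau and Strufe bounded it by $\varepsilon+4\ln\gamma$ for stationary Markov chains whose transition probabilities are positive and within a factor $\gamma$ of each other.

We determine the worst-case leakage exactly, for each individual chain on a finite state space, without positivity, stationarity or time-homogeneity. It is computable in polynomial time and is always attained by the Laplace mechanism on a counting query. For primitive stationary chains, we show that Laplace noise calibrated to this value has asymptotically optimal worst-case accuracy for counting queries among all BDP mechanisms. We also improve the Gaussian bound of the same authors and remove its restriction on the correlation coefficient.

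## 1. Introduction

Differential privacy [3] limits how much one record can change the output of a computation. In a time series, however, a record also shapes the distribution of its neighbors, and the output reveals something about them too. Bayesian differential privacy [2], an instance of the Pufferfish framework [4], accounts for both effects.

A convenient way to obtain BDP is to run a DP mechanism with a smaller parameter. Lange et al. [1] prove three theorems for this purpose. Their bound $m\varepsilon$ for groups of $m$ correlated records is tight. Their other two bounds concern Markov chains and Gaussian data.

The Markov chain bound $\varepsilon+4\ln\gamma$ has three limitations. It fails if a single transition is impossible. It certifies no privacy level below $4\ln\gamma$, however much noise is added. Finally, it reduces the chain to one number, and even the best bound in terms of $\gamma$ can overestimate the leakage of a given chain by an arbitrarily large factor (Example 6).

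We therefore study $\Lambda_n(\varepsilon)$, the largest leakage of any ε-DP mechanism on a *given* chain of length $n$. By definition, this is an optimization over exponentially many adversaries and over functions on exponentially many databases. Our contributions are as follows.

- We give an exact formula for $\Lambda_n(\varepsilon)$ for every finite Markov chain, together with a polynomial-time algorithm and an extremal mechanism. This is our main result (Theorem 4).
- We prove that, for primitive stationary chains, the resulting calibration is optimal to first order for counting queries, even against BDP mechanisms that do not come from DP (Theorem 7).
- We lower the Gaussian leakage factor of [1] to the optimal value $1+(m-1)\rho$ when $(m-1)\rho\le1$. For all larger $\rho$ we determine it up to an additive 2 (Theorem 8).

Sections 2 and 3 cover earlier work and definitions. Section 4 treats Markov chains, Section 5 treats Gaussian data, and Section 6 concludes.

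## 2. Related Work

The closest exact result is due to Ghosh and Kleinberg [5]. They observe that worst-case leakage is an exponentially large linear program, and solve it for positively affiliated distributions on *binary* records. There, a tail event of the Laplace mechanism on the sum is extremal. We reuse this tail event. Their upper bound rests on the FKG inequality, which is unavailable for a general chain. Chakrabarti et al. [6] analyze randomized response tightly for lazy, binary, stationary chains, with optimality among local mechanisms.

For general chains, earlier conversions are upper bounds. The Markov quilts of Song et al. [7], the reductions of Zhao et al. [8] and the recent influence curves of Bai et al. [9] give bounds of the form $b\varepsilon+a(b)$. Here $b$ nearby records are charged in full, and $a(b)$ bounds the influence of the target on the rest. Cao et al. [10] study mechanisms run independently at each time step. They split the leakage into a backward and a forward part, as we do, and propagate one scalar in each direction. We propagate a signed vector, which loses no information, and we allow mechanisms that depend arbitrarily on the whole trajectory.

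Other ingredients also have precedents. Weights with values in $\{1,e^\varepsilon\}$ are familiar from extremal local mechanisms [11]. Lemma 3 can be viewed as a multiplicative counterpart of Griffeath's maximal coupling [12], which implies that additive functions attain the Hamming transport distance between two runs of a chain. Corollary 5 uses Birkhoff's contraction theorem [13], a standard tool for products of positive matrices. The translation argument in Section 5 comes from [1].

To our knowledge, neither the exact leakage of a general chain nor a matching accuracy bound for all BDP mechanisms was previously known.

## 3. Background

### 3.1 Differential Privacy and Metric Privacy

A mechanism $\mathcal M$ maps a database $\mathbf x\in\mathcal S^n$ to a random output $Y$. Call a nonnegative function $F$ on a product space **ε-smooth** if $F(\mathbf x)\le e^\varepsilon F(\mathbf x')$ whenever $\mathbf x,\mathbf x'$ differ in one coordinate. The mechanism is **ε-DP** if $\mathbf x\mapsto\Pr[\mathcal M(\mathbf x)\in O]$ is ε-smooth for every measurable set $O$. On $\mathbb R^n$, it is **$\varepsilon\ell_1$-private** if this function changes by a factor of at most $e^{\varepsilon\|\mathbf x-\mathbf x'\|_1}$ between any two inputs.

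A mechanism is **$(\alpha,\beta)$-accurate** for $f$ if $\Pr[|\mathcal M(\mathbf x)-f(\mathbf x)|\ge\alpha]\le\beta$ for all $\mathbf x$. If $f$ has sensitivity $\Delta f$, the Laplace mechanism $f+\mathrm{Lap}(\Delta f/\varepsilon)$ is ε-DP and has $\alpha=\Delta f\ln(1/\beta)/\varepsilon$ [3].

A **counting query** is $f(\mathbf x)=\sum_t\mathbf 1[x_t\in A_t]$, where the sets $A_t\subseteq\mathcal S$ may depend on $t$. Since $f\le n$,
$$\Pr[f(\mathbf x)+\mathrm{Lap}(1/\varepsilon)\ge n]=\tfrac12e^{-\varepsilon n}\,e^{\varepsilon f(\mathbf x)}.\tag{1}$$

### 3.2 Bayesian Differential Privacy

Let the database $\mathbf X$ be random. An adversary targets an index $i$ and knows the records in a set $K\subseteq[n]\setminus\{i\}$. The leakage [2] is
$$\mathrm{BDPL}(\mathcal M)=\sup_{i,K,\mathbf x_K,x,y,O}\ \ln\frac{\Pr[Y\in O\mid \mathbf X_K=\mathbf x_K,X_i=x]}{\Pr[Y\in O\mid \mathbf X_K=\mathbf x_K,X_i=y]}.$$
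For discrete data, both conditioning events must have positive probability. Ratios $0/0$ are ignored. The mechanism is **ε-BDP** if its leakage is at most ε.

## 4. Markov Chain Correlation Model

Let $|\mathcal S|=s$ and
$$\Pr[\mathbf X=\mathbf x]=w(x_1)\prod_{t=1}^{n-1}P_t(x_t,x_{t+1}),\tag{2}$$
where $w$ is any distribution and the $P_t$ are any stochastic matrices. We exclude only the trivial case in which $\mathbf X$ is almost surely constant. Define
$$\Lambda_n(\varepsilon)=\sup\{\mathrm{BDPL}(\mathcal M):\mathcal M\text{ is }\varepsilon\text{-DP}\}.$$

### 4.1 Relationship between DP and BDP

On each side of the target lies a run of unknown records. It stops at a known record or at the end of the chain. We first solve the problem for one such run.

**Definition 1 (Arms).** An *arm* at index $i$ consists of a length $\ell\ge0$, matrices $Q_1,\dots,Q_\ell$ and a column vector $v$, of one of the following kinds.

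- A *right arm* has $Q_k=P_{i+k-1}$. Either $i+\ell=n$ and $v=\mathbf 1$, or $i+\ell<n$ and $v=P_{i+\ell}(\cdot,z)$ for a state $z$.
- A *left arm* has $Q_k=P_{i-k}^{\top}$. Either $i-\ell=1$ and $v=w^\top$, or $i-\ell>1$ and $v=P_{i-\ell-1}(z,\cdot)^\top$ for a state $z$ with $\Pr[X_{i-\ell-1}=z]>0$.

Put $Z_a=(Q_1\cdots Q_\ell v)(a)$. If $Z_a>0$, let $\mathbb E_a$ denote expectation under the distribution
$$\mu_a(u_1,\dots,u_\ell)=Z_a^{-1}\,Q_1(a,u_1)Q_2(u_1,u_2)\cdots Q_\ell(u_{\ell-1},u_\ell)\,v(u_\ell).$$
The arm is *admissible* for $(x,y)$ if $Z_x,Z_y>0$.

Thus $\mu_a$ is the law of the run, read outward from the target, given $X_i=a$ and the known value $z$, if there is one.

Let $\psi(t)=\max\{t,e^\varepsilon t\}$, applied to vectors entry by entry. It multiplies positive entries by $e^\varepsilon$ and leaves the others unchanged. For an admissible arm and $c>0$, define row vectors $\nu_k$ and a number $G(c)$ by
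$$\nu_0=\frac{\mathbf e_x}{Z_x}-c\,\frac{\mathbf e_y}{Z_y},\qquad \nu_k=\psi(\nu_{k-1}Q_k),\qquad G(c)=\nu_\ell\, v,\tag{3}$$
where $\mathbf e_x,\mathbf e_y$ are unit row vectors. The first lemma shows that this recursion optimizes over counting queries.

**Lemma 2.** For sets $A=(A_1,\dots,A_\ell)$, let $F_A(\mathbf u)=\exp(\varepsilon\sum_k\mathbf 1[u_k\in A_k])$, and put
$$\lambda=\max_A\ \ln\frac{\mathbb E_xF_A}{\mathbb E_yF_A}.\tag{4}$$
Then $0\le\lambda\le\ell\varepsilon$, and $G(c)$ has the sign of $e^\lambda-c$. The maximum is attained by $A_k=\{a:(\nu_{k-1}Q_k)(a)>0\}$, computed at $c=e^\lambda$.

*Proof.* The bounds on $\lambda$ follow by taking empty sets and by noting that $1\le F_A\le e^{\ell\varepsilon}$.

Let $D_k$ be the diagonal matrix with entries $e^\varepsilon$ on $A_k$ and $1$ elsewhere. Then
$$\mathbb E_xF_A-c\,\mathbb E_yF_A=\nu_0Q_1D_1\cdots Q_\ell D_\ell\,v.$$
Every row vector $\xi$ satisfies $\xi D_k\le\psi(\xi)$, with equality if $A_k=\{\xi>0\}$. Since $\psi$ is increasing and $Q_k\ge0$, induction gives $\nu_0Q_1D_1\cdots Q_kD_k\le\nu_k$. Equality holds throughout if $A_k=\{\nu_{k-1}Q_k>0\}$ for all $k$. As $v\ge0$,
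$$G(c)=\max_A\,(\mathbb E_xF_A-c\,\mathbb E_yF_A).$$
The claims follow because $\mathbb E_yF_A>0$. ∎

We call $\lambda$ the *arm leakage*. The key step is that no smooth function does better, however its coordinates interact.

**Lemma 3.** Every ε-smooth $F:\mathcal S^\ell\to[0,\infty)$ satisfies $\mathbb E_xF\le e^\lambda\,\mathbb E_yF$.

*Proof.* We remove the coordinates one at a time by minimizing. Put $F_0=F$ and
$$F_k(u_{k+1},\dots,u_\ell)=\min_{u_1,\dots,u_k}F(u_1,\dots,u_\ell).$$
A minimum of ε-smooth functions is ε-smooth. Hence $F_{k-1}$ is ε-smooth, and for every $a\in\mathcal S$,
$$F_k(\cdot)\le F_{k-1}(a,\cdot)\le e^\varepsilon F_k(\cdot).\tag{5}$$

For $\mathbf u=(u_{k+1},\dots,u_\ell)$, write
$$\omega_k(a,\mathbf u)=Q_{k+1}(a,u_{k+1})\cdots Q_\ell(u_{\ell-1},u_\ell)\,v(u_\ell),$$
with $\omega_\ell(a)=v(a)$. Define column vectors
$$g_k(a)=\sum_{\mathbf u}\omega_k(a,\mathbf u)F_k(\mathbf u),\qquad h_k(a)=\sum_{\mathbf u}\omega_k(a,\mathbf u)F_{k-1}(a,\mathbf u).$$
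By construction $g_{k-1}=Q_kh_k$, and (5) gives $g_k\le h_k\le e^\varepsilon g_k$.

Take $c=e^\lambda$ in (3). Use the upper bound on $h_k$ where $\nu_{k-1}Q_k$ is positive, and the lower bound elsewhere. This yields
$$\nu_{k-1}g_{k-1}=(\nu_{k-1}Q_k)\,h_k\le\psi(\nu_{k-1}Q_k)\,g_k=\nu_kg_k.$$
Finally, $g_\ell=(\min F)\,v$, so
$$\mathbb E_xF-e^\lambda\mathbb E_yF=\nu_0g_0\le\nu_\ell g_\ell=G(e^\lambda)\min F=0.\qquad∎$$

Let $\lambda_i^-(x,y)$ and $\lambda_i^+(x,y)$ be the largest leakages of an admissible left arm and an admissible right arm at $i$. A maximum over no arms is $-\infty$.

**Theorem 4 (The Exact Markov Chain Bound).** For every chain (2) and every $\varepsilon>0$,
$$\boxed{\ \Lambda_n(\varepsilon)=\varepsilon+\max_{i\in[n],\ x\ne y}\big(\lambda_i^-(x,y)+\lambda_i^+(x,y)\big).\ }\tag{6}$$
This value is attained by $f+\mathrm{Lap}(1/\varepsilon)$ for a counting query $f$, against an adversary who knows at most two records. It can be computed to additive error $\eta$ with $O(n^3s^5\log(2+n\varepsilon/\eta))$ arithmetic operations and exponentiations.

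*Proof.* **Upper bound.** Fix an ε-DP mechanism, a set $O$, and $i,K,\mathbf x_K,x\ne y$ as in Section 3.2. The nearest known records on the two sides of $i$, or the ends of the chain, determine a left and a right arm. Both are admissible. Let $\lambda^-,\lambda^+$ be their leakages.

Condition on $\mathbf X_K=\mathbf x_K$ and $X_i=a$, where $a\in\{x,y\}$. By the factorization (2), the left run, the right run and the remaining unknown records are mutually independent. The runs have laws $\mu_a^-$ and $\mu_a^+$, and the law of the remaining records does not depend on $a$.

Average $\Pr[\mathcal M(\mathbf x)\in O]$ over those remaining records. The result is an ε-smooth function $F(\mathbf u^-,a,\mathbf u^+)$. Write $\mathbb E_{a,b}$ for expectation under $\mu_a^-\otimes\mu_b^+$. Then
$$\begin{aligned}
\Pr[Y\in O\mid\mathbf x_K,x]=\mathbb E_{x,x}F(\cdot,x,\cdot)
&\le e^{\varepsilon}\,\mathbb E_{x,x}F(\cdot,y,\cdot)\\
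&\le e^{\varepsilon+\lambda^+}\,\mathbb E_{x,y}F(\cdot,y,\cdot)\\
&\le e^{\varepsilon+\lambda^++\lambda^-}\,\mathbb E_{y,y}F(\cdot,y,\cdot).
\end{aligned}$$
The last two steps apply Lemma 3 to one run while the other is held fixed. The final expectation equals $\Pr[Y\in O\mid\mathbf x_K,y]$.

**Attainment.** Choose $i,x,y$ and two arms attaining the maximum in (6). Let the adversary know only the values $z$ at which these arms end. For $a\in\{x,y\}$, the conditioning event has probability $Z_a^-Z_a^+$, multiplied by the marginal probability of the left known value if there is one. This is positive.

Define $f$ using the set $\{x\}$ at index $i$, the sets of Lemma 2 on the two arms, and empty sets elsewhere. By (1) and conditional independence, the event $Y\ge n$ has likelihood ratio exactly $e^{\varepsilon+\lambda^-+\lambda^+}$.

**Computation.** There are $O(n^2s^3)$ choices of an index, an arm and a pair $(x,y)$. One evaluation of $G$ costs $O(ns^2)$. By Lemma 2, bisection on $\ln c\in[0,n\varepsilon]$ locates each arm leakage. The two sides in (6) are maximized separately. ∎

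The leakage also admits a simple estimate. Recall that $P$ is *primitive* if some power of it has only positive entries.

**Corollary 5.** Suppose that $P_t=P$ for all $t$.

(a) Suppose $P^d$ is positive, and let $\gamma_d$ be the ratio of its largest entry to its smallest. For every $w$ and $n$,
$$\Lambda_n(\varepsilon)\le\big(d(\gamma_d+1)-1\big)\varepsilon.$$
For $d=1$ and $\gamma=\gamma_1$, we have $\Lambda_n(\varepsilon)\le\min\{\gamma\varepsilon,\ \varepsilon+4\ln\gamma\}$.

(b) If $P$ is not primitive and $w$ is stationary with full support, then $\Lambda_n(\varepsilon)=n\varepsilon$.

*Proof.* (a) For nonzero vectors $u,u'\ge0$ with the same support, Hilbert's projective distance is
$$d_H(u,u')=\max_{a,b}\ln\frac{u(a)u'(b)}{u'(a)u(b)},$$
with $a,b$ in that support. Birkhoff's theorem [13] implies that a positive matrix whose entries are within a factor $\gamma_d$ contracts $d_H$ by the factor $\theta=(\gamma_d-1)/(\gamma_d+1)$.

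On an arm, all $Q_k$ equal one matrix $Q\in\{P,P^\top\}$. By (4), its leakage is at most
$$r_\ell=\max_A\ d_H(QD_1\cdots QD_\ell v,\ Q^\ell v).$$
Entrywise comparison gives $r_\ell\le\ell\varepsilon$, and also
$$Q^d\le QD_1\cdots D_{d-1}Q\le e^{(d-1)\varepsilon}Q^d.$$
For $\ell\ge d$, the triangle inequality and contraction therefore give
$$r_\ell\le(d-1)\varepsilon+\theta(\varepsilon+r_{\ell-d}).$$
By induction, $r_\ell\le d\varepsilon/(1-\theta)-\varepsilon$. Substituting in (6) proves the first claim. For $d=1$, the entries of any nonzero vector $Qu$ with $u\ge0$ are within a factor $\gamma$, so also $r_\ell\le2\ln\gamma$.

(b) All states are recurrent. Thus $P$ has two closed classes, or it is irreducible with at least two cyclic classes. Choose $x,y$ in different classes, and let $A_t$ be the support of $P^{t-1}(x,\cdot)$. The count equals $n$ given $X_1=x$, and $0$ given $X_1=y$. By (1), $\Lambda_n(\varepsilon)\ge n\varepsilon$. The reverse inequality follows from (6) and $\lambda\le\ell\varepsilon$. ∎

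### 4.2 Comparison with the State of the Art

Since (6) is attained, no valid conversion from ε-DP to BDP gives a smaller value on any finite chain. The gain over earlier bounds can be large.

For the activity data of [1], where $\gamma=7.54$, the bound $\varepsilon+4\ln\gamma$ certifies no BDP level below 8. Corollary 5 already shows that $(1/7.54)$-DP implies 1-BDP.

For a correlated symmetric binary chain, the influence term $a(b)$ decays only geometrically. On long chains, bounds of the form $b\varepsilon+a(b)$ are therefore of order $\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$, whereas the true leakage is $O(\varepsilon)$.

The next example shows why a better function of $\gamma$ could not replace Theorem 4.

**Example 6.** Let $\gamma>1$ and $R=\frac1{1+\gamma}\begin{pmatrix}\gamma&1\\1&\gamma\end{pmatrix}$. Consider first the stationary binary chain with matrix $R$. Applying (1) to the number of ones, with $K=\varnothing$, gives
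$$\liminf_{\varepsilon\to0}\frac{\Lambda_n(\varepsilon)}{\varepsilon}\ge\sum_{t=1}^n\Big(\frac{\gamma-1}{\gamma+1}\Big)^{|t-i|}.$$
For a central index $i$, the right side tends to $\gamma$ as $n\to\infty$.

Now consider the chain on $\{0,1\}^2$ with uniform $w$ and
$$P\big((a,b),(a',b')\big)=R(b,a')/2.$$
It has the same ratio $\gamma$. On a right arm with $\ell\ge1$, the vector $v$ depends only on the second bit, so $Pv$ is constant and $Z_x=Z_y$. The vector $\nu_1$ depends only on the first bit. Hence $\nu_1v$ and every entry of $\nu_1P$ have the sign of $\nu_1\mathbf 1$, and so does $G(c)$.

If $x$ and $y$ have the same second bit, this gives $\lambda=0$. Otherwise $e^\lambda$ solves $e^\varepsilon(\gamma-c)+(1-c\gamma)=0$. Left arms are the same with the two bits exchanged. For $n\ge3$ we obtain
$$\Lambda_n(\varepsilon)=\varepsilon+2\ln\frac{\gamma e^\varepsilon+1}{\gamma+e^\varepsilon}<3\varepsilon.$$
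In the limit of small ε and large $n$, every bound depending only on $\varepsilon,\gamma,n$ thus overestimates the leakage of this chain by a factor of at least $\gamma/3$.

### 4.3 Accuracy

Let the chain be homogeneous and stationary, with a primitive matrix $P$ and $s\ge2$. For a desired BDP level $\varepsilon>0$, define
$$\tau^*=\sup\{\tau>0:\Lambda_n(\tau)\le\varepsilon\text{ for all }n\}.$$
Corollary 5 and $\Lambda_1(\tau)=\tau$ give $0<\tau^*\le\varepsilon$. Each $\Lambda_n$ is continuous by (4) and (6), so every $\tau^*$-DP mechanism is ε-BDP.

A mechanism designed directly for BDP need not be $\tau^*$-DP, and might conceivably be more accurate. We show that it cannot improve the exponent of the error tail.

**Theorem 7 (Optimal Accuracy).**

(a) For every query $f$, the mechanism $f+\mathrm{Lap}(\Delta f/\tau^*)$ is ε-BDP and $(\alpha,\beta)$-accurate with $\alpha=\Delta f\ln(1/\beta)/\tau^*$.

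(b) For every $\tau>\tau^*$ there are $c>0$ and $n_0$, depending only on $P,\varepsilon,\tau$, with the following property. For each $n\ge n_0$ there is a counting query $f$ such that every real-valued ε-BDP mechanism satisfies
$$\Pr\big[|\mathcal M(\mathbf X)-f(\mathbf X)|\ge\alpha\big]\ \ge\ c\,e^{-\tau\alpha}-e^{-cn}\qquad\text{for all }\alpha>0.$$
The probability is over both the data and the mechanism.

*Proof.* Part (a) follows from the preceding discussion. For (b), we plant many copies of an extremal query. We then show that a lighter error tail would let an adversary use a truncation of $e^{\tau Y}$ to reproduce leakage greater than ε.

**Step 1: one block.** Choose $L$ with $\Lambda_L(\tau)>\varepsilon$, and fix $\varepsilon'$ strictly between these two numbers. Theorem 4 and (1) provide a counting query $q$ on $\mathcal S^L$ and an adversary with conditioning events $E_x,E_y\subseteq\mathcal S^L$ such that
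$$\mathbb E[e^{\tau q}\mid E_x]>e^{\varepsilon'}\,\mathbb E[e^{\tau q}\mid E_y].$$
Let $p_x,p_y>0$ be the probabilities of these events, and put
$$W=e^{\tau q}\Big(\frac{\mathbf 1_{E_x}}{p_x}-e^{\varepsilon'}\frac{\mathbf 1_{E_y}}{p_y}\Big),\qquad \kappa=\tfrac13\mathbb EW>0,\qquad B=\max|W|.$$

**Step 2: many blocks.** Select blocks $\xi_1,\dots,\xi_{2N}$ of $L$ consecutive records, separated by gaps of $D$ records, where $N=\lfloor n/(2(L+D))\rfloor$.

Suppose the nearest conditioned records outside a block have values $a,b$ and lie at distances $t,t'\ge D$ from it. The conditional probability of a block value $\mathbf u$, divided by its stationary probability, is
$$\frac{P^t(a,u_1)}{w(u_1)}\cdot\frac{P^{t'}(u_L,b)}{P^{t+t'+L-1}(a,b)}.$$
This tends to 1 uniformly as $D\to\infty$, because $P^t(a,b)\to w(b)>0$. The same holds when only one side is conditioned. We can therefore fix $D$, independently of $n$, so that given the values of any set of other blocks,
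$$\mathbb E[W(\xi_j)\mid\cdot\,]\ge2\kappa,\qquad 0<\frac{\Pr[\xi_j\in E_x\mid\cdot\,]}{p_x}\le e^{\varepsilon'-\varepsilon}\,\frac{\Pr[\xi_j\in E_y\mid\cdot\,]}{p_y}.\tag{7}$$

Define
$$f=\sum_{j\text{ odd}}q(\xi_j)+\sum_{j\text{ even}}\big(L-q(\xi_j)\big).$$
This is a counting query, with complemented sets on the even blocks. Let $V=Y-f(\mathbf X)$ be the error, and let $\beta=\Pr[|V|\ge\alpha]$.

**Step 3: the privacy constraint.** For odd $j$, put
$$\Phi_j=\exp\big(\tau\min\{V+q(\xi_j),\ \alpha+L\}\big),\qquad H=\exp\big(\tau\min\{V,\alpha\}\big).$$
Once the other blocks are fixed, $\Phi_j$ is a nonnegative function of $Y$ alone. Apply BDP to the adversary of Step 1, placed in block $j$ and also given all other blocks $\xi_{-j}$. Integrating over the level sets of $\Phi_j$ gives
$$\mathbb E[\Phi_j\mid\xi_{-j},\,\xi_j\in E_x]\le e^\varepsilon\,\mathbb E[\Phi_j\mid\xi_{-j},\,\xi_j\in E_y].$$
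Multiply by the second inequality of (7) and average over $\xi_{-j}$:
$$\frac{\mathbb E[\Phi_j\mathbf 1_{E_x}(\xi_j)]}{p_x}\le e^{\varepsilon'}\,\frac{\mathbb E[\Phi_j\mathbf 1_{E_y}(\xi_j)]}{p_y}.$$
Since $0\le q\le L$,
$$e^{\tau q(\xi_j)}H\le\Phi_j\le e^{\tau q(\xi_j)}H+e^{\tau(\alpha+L)}\mathbf 1[V\ge\alpha].$$
Combining the last two displays yields
$$\mathbb E[W(\xi_j)H]\le C_1e^{\tau\alpha}\beta,\qquad C_1=e^{\varepsilon'+\tau L}/p_y.\tag{8}$$

**Step 4: averaging.** Let $\overline W$ be the mean of $W(\xi_j)$ over the $N$ odd blocks. Azuma's inequality [14] states that a sum of $N$ martingale differences bounded by $2B$ falls below $-t$ with probability at most $e^{-t^2/(8NB^2)}$. With the first inequality of (7), it gives
$$\Pr[\overline W<\kappa]\le\delta_N:=e^{-N\kappa^2/(8B^2)}.$$
Because $0\le H\le e^{\tau\alpha}$, we have
$$\overline WH\ge\kappa H-(\kappa+B)e^{\tau\alpha}\mathbf 1[\overline W<\kappa].$$
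Also $H\ge\mathbf 1[V\ge0]$. Averaging (8) over odd $j$, with $C=\max\{C_1,\kappa+B\}$, we obtain
$$\kappa\Pr[V\ge0]\le Ce^{\tau\alpha}(\beta+\delta_N).$$

For even $j$, it is $-V+q(\xi_j)$ that depends only on $Y$ and the other blocks. Steps 3 and 4 applied to $-V$ give the same bound on $\kappa\Pr[V\le0]$. Adding the two bounds,
$$\beta\ge\frac{\kappa}{2C}\,e^{-\tau\alpha}-\delta_N.$$
Since $N$ grows linearly in $n$, this proves (b). ∎

Now let $\beta\to0$ with $n/\ln(1/\beta)\to\infty$. By Theorem 7, the smallest error at which every counting query has an $(\alpha,\beta)$-accurate ε-BDP mechanism is
$$\alpha=(1+o(1))\,\frac{\ln(1/\beta)}{\tau^*}.$$
The error relative to the ε-DP Laplace mechanism is therefore asymptotically $\varepsilon/\tau^*$. In [1] this factor was bounded above by $\varepsilon/(\varepsilon-4\ln\gamma)$, and only for $\varepsilon>4\ln\gamma$.

## 5. Multivariate Gaussian Correlation

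Let $\mathbf X\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is positive definite with constant diagonal. Assume that all correlations have absolute value at most $\rho\in(0,1)$, and that the records split into independent groups of size at most $m$, where $m\ge2$. Let $\mathcal M_I$ clip each record to an interval $I$ of length $M$ and then run an $\varepsilon\ell_1$-private mechanism.

Write $\mathrm{BDPL}_M$ for the leakage restricted to target values with $|x-y|\le M$, as introduced in [2]. The proof of the Gaussian bound in [1] shows that
$$\mathrm{BDPL}_M(\mathcal M_I)\le\Big(1+\frac{m^2}{4(1/\rho-m+2)}\Big)M\varepsilon\qquad\text{if }(m-2)\rho<1.\tag{9}$$

**Theorem 8 (The Improved Gaussian Bound).** For every $\rho\in(0,1)$, we have $\mathrm{BDPL}_M(\mathcal M_I)\le h(m,\rho)M\varepsilon$, where
$$h(m,\rho)=\begin{cases}1+(m-1)\rho,&(m-1)\rho\le1,\\ m+1-1/\rho,&(m-1)\rho>1.\end{cases}$$
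In the first case, no smaller factor depending only on $m$ and $\rho$ is valid. In the second, every valid factor is at least $m-\lceil1/\rho\rceil>h(m,\rho)-2$.

*Proof.* Let $C$ be the correlation matrix. Suppose the adversary knows $k$ records in the target's group. Let $T$ consist of these records and the target $i$, and let $U$ be the rest of the group, so $|U|\le m-1-k$.

Changing $X_i$ from $y$ to $x$ translates the conditional law of $\mathbf X_U$ by $(x-y)\mathbf b$, where $\mathbf b$ is the column of $C_{U,T}C_{T,T}^{-1}$ indexed by $i$. Other groups are unaffected. Couple the two conditional laws by this translation. After clipping, record $j\in U$ moves by at most $M\min\{1,|b_j|\}$. The leakage is thus at most $(1+J)M\varepsilon$, where
$$J=\sum_{j\in U}\min\{1,|b_j|\}.$$
We may assume $U\neq\varnothing$, so $k\le m-2$.

Suppose first that $k\le1/\rho-1$. The absolute column sums of $C_{T,T}-\mathrm{Id}$ are at most $k\rho<1$. By the Neumann series, each column of $C_{T,T}^{-1}$ has $\ell_1$-norm at most $1/(1-k\rho)$. Hence $|b_j|\le\rho/(1-k\rho)$, and
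$$J\le\varphi(k):=\frac{m-1-k}{1/\rho-k}.$$

If $(m-1)\rho\le1$, every $k\le m-2$ lies in this range and $\varphi$ is nonincreasing. So $J\le\varphi(0)=(m-1)\rho$.

If $(m-1)\rho>1$, then $\varphi$ is increasing on this range, so $J\le\varphi(1/\rho-1)=m-1/\rho$. For $k>1/\rho-1$, we have $J\le m-1-k<m-1/\rho$. This proves the upper bound.

For the lower bounds, take $n=m$, $I=[0,M]$, $\mu=0$ and $\Sigma=\sigma^2C$. Release the clipped sum plus $\mathrm{Lap}(1/\varepsilon)$. As in (1), the probability of $Y\ge mM$ is proportional to the exponential of ε times the clipped sum. Set $\mathbf x_K=0$, $x=M$ and $y=0$, and let $\sigma\to0$. If $\mathbf b\ge0$, bounded convergence shows that the log-likelihood ratio tends to $(1+J)M\varepsilon$.

In the first case, let all correlations equal $\rho$ and let $K=\varnothing$. Then $J=(m-1)\rho$.

In the second case, put $k=\lceil1/\rho\rceil\le m-1$ and build $C$ as follows. Give $X_1,\dots,X_{k+1}$ unit variances and pairwise correlations $-(1-\delta)/k$. Their sum has variance $(k+1)\delta$, and covariance $\delta$ with each of them. Let every further record be this sum plus independent Gaussian noise of variance $1-(k+1)\delta$. For small $\delta>0$, the matrix $C$ is positive definite and all correlations have absolute value at most $\rho$. With $K=[k]$ and $i=k+1$, every $b_j$ equals 1, so $1+J=m-k$. ∎

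The restriction on target values cannot be dropped from Theorem 8 or from (9). With equal positive correlations, letting $x\to\infty$ and $y\to-\infty$ drives the leakage of the clipped sum to $mM\varepsilon$.

For $m\ge3$, Theorem 8 is strictly stronger than (9) wherever (9) applies. In the first case this follows from $m-1<m^2/4$. In the second it follows from $2-t\le1/t$, with $t=1/\rho-m+2$. For the Galton parameters in [1], $m=3$ and $\rho=0.275$, the factor falls from $1.853$ to $1.55$. The error of the calibrated Laplace mechanism falls in the same proportion.

## 6. Conclusion

We determined the conversion from pure DP to BDP for every finite Markov chain. Counting queries are always extremal, and the recursion (3) computes their worst-case leakage in polynomial time. For primitive stationary chains, the same quantity gives the best first-order accuracy that BDP permits for counting queries.

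Two gaps remain. Theorem 7 concerns the hardest counting query, and a particular query may admit less noise. For Gaussian data with $(m-1)\rho>1$, our upper and lower factors differ by less than 2, and we have not found the exact value.
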